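# The Limits of Menus in Online Contract Design

Claude

*Autonomous unpublished manuscript*

## Abstract

A principal who offers a menu of contracts sees which one the agent selects, and a single selection can reveal the full outcome distribution of a hidden action. We determine how much this helps her learn a good contract. There are $m$ outcomes, payments are bounded, and agents are myopic and break ties by a fixed rule.

Our main result is that menus do not improve the minimax exponent when each round brings an independent agent from an unknown population. Even if every agent has only three actions, any policy that posts menus of deterministic contracts has worst-case regret $\Omega(T^{m/(m+1)}/m)$ against the best single contract. For fixed $m$, it needs $\Omega(\epsilon^{-(m+1)})$ rounds to find an $\epsilon$-optimal contract, and policies without menus match both bounds up to logarithmic factors.

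We also locate the boundary of this phenomenon. If agents have a known null action and one other action, menus learn in $\tilde O(m/\epsilon^4)$ rounds. For fixed $m$ and $k$, menus of lotteries over $k$ contracts need $\Omega(\epsilon^{-(m-1)/k})$ rounds against agents with $k+2$ actions. For fixed $m$ and a single agent with an unrestricted action set, the number of rounds with menus is $\tilde\Theta(\epsilon^{-(m-1)})$.

## 1 Introduction

Whoever pays for results usually knows little about how they are produced. A platform does not know which methods a freelancer could use or what each would cost him. An insurer does not know which precautions are open to a client. The *principal* (she), who writes the contract, must learn these things from the *agents* (he) who work under it.

Online contract design formalizes this task (Ho, Slivkins, and Vaughan 2014). In each round the principal posts a payment for each of $m$ outcomes. An agent drawn from an unknown population takes a hidden action, and she sees the outcome. The problem suffers from a curse of dimensionality. The minimax regret is $T^{1-\Theta(1/m)}$ (Zhu et al. 2023), and the exact exponent is $m/(m+1)$ (Ai, Simchi-Levi, and Zhong 2026).

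Han, Albert, and Xu (2024) proposed a stronger instrument: post a *menu* and watch the selection. To see its appeal, let the menu be a small ball of contracts. An agent whose action has outcome distribution $p$ selects the point of the ball farthest in direction $p$, so the principal reads off $p$ exactly. A large menu also makes the agent search many contracts on her behalf. Han et al. show that menus can shorten the identification of a type from exponentially many rounds to one, and they ask what menus can do for the principal's utility. Do menus lift the curse of dimensionality?

We show that they do not. Our results concern bounded contracts and myopic agents with a fixed tie-breaking rule.

- **Populations.** With three actions per agent, the minimax regret exponent with menus of deterministic contracts is $m/(m+1)$, the same as without menus (Theorems 1 and 2). At accuracy of order $1/m$, learning takes $2^{\Omega(m)}$ rounds.
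- **Lotteries.** For fixed $k$, menus of lotteries over $k$ contracts still need exponentially many rounds, at accuracy of order $m^{-k}$, against agents with $k+2$ actions (Theorem 3).
- **Two actions.** If each agent has only a known null action and one other action, menus learn in a number of rounds polynomial in $m$ and $1/\epsilon$ (Theorem 4).
- **One agent.** Against a single agent with an unrestricted action set, menus help, but the curse remains. For fixed $m$, the number of rounds is $\tilde\Theta(\epsilon^{-(m-1)})$ (Theorem 5).

The main lower bound uses a form of secret sharing. We start with a population on which many contracts are optimal and no menu does better. We then encode the location of a slightly better contract in a phase that involves both of an agent's productive actions. A menu exposes only the action he takes. Averaging over the other action turns the signal into a Fourier coefficient. By Bessel's inequality, the information that a menu yields about all candidate locations together is at most a constant times what one contract yields about its own location.

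### 1.1 Related Work

The lower bounds of Zhu et al. (2023) and Ai, Simchi-Levi, and Zhong (2026) concern single contracts and use one agent with many actions. For one agent with a constant number of actions, Bacchiocchi et al. (2024) learn in a number of rounds polynomial in $m$. Theorem 1 rules out such a result for populations, even with menus. If the principal is shown each agent's entire type, $\tilde O(\sqrt T)$ regret is possible (Dütting et al. 2025), so our hardness comes from the feedback.

Menus of deterministic and randomized contracts have mostly been studied with a known population (Castiglioni, Marchesi, and Gatti 2022; Guruganesh et al. 2023). Han, Albert, and Xu (2024) introduced the learning protocol that we use, building on the study of learning to commit (Letchford, Conitzer, and Munagala 2009; Peng et al. 2019). Zuo (2026) shows that menus reduce regret when one good is sold to one discounting buyer. Bollini et al. (2026) prove hardness, without menus, for Stackelberg games with unknown follower types.

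Several of our tools are classical. The use of Bessel's inequality follows statistical query lower bounds (Blum et al. 1994) and $\chi^2$ bounds for constrained inference (Acharya, Canonne, and Tyagi 2020). Hiding a small gain in a flat landscape is standard for bandits and pricing (Auer et al. 2002; Kleinberg and Leighton 2003). Lemma 3 is an instance of Myerson's (1981) revenue identity, and Lemma 4 uses the surplus function of discrete choice theory (McFadden 1981).

## 2 Preliminaries

**Contract Design Problems.** The outcomes are $0,1,\dots,d$, where $d=m-1\ge1$. The principal has a known reward vector $r\in[0,1]^m$, and a contract is a vector $x\in[0,1]^m$. An action $a=(p,c)$ consists of a distribution $p$ over outcomes and a cost $c\in[0,1]$. The utilities of the agent and the principal are
$$V(x,a)=\langle p,x\rangle-c,\qquad U(x,a)=\langle p,r-x\rangle .$$
A *type* is a compact set of actions, at least one of which has cost zero. The *null action* is $(e_0,0)$, which always yields outcome $0$. A *population* is a distribution over types.

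**Menus.** A menu $\mathcal M$ is a nonempty compact set of contracts. The agent selects a contract and an action to maximize $V$. The principal sees the selected contract and the outcome.

A *$k$-lottery* is a list of $k$ contracts with probabilities. From a compact menu of $k$-lotteries, the agent selects a lottery and a *plan*, which assigns an action to each of its contracts, to maximize his expected utility. A contract is then drawn and he follows the plan. The principal sees the lottery, the drawn contract, and the outcome. Unless lotteries are mentioned, menus are deterministic.

**Assumption 1.** *Among his optimal options, the agent keeps those that are best for the principal and takes the lexicographically first. Here an option is written as the vector of its contracts, probabilities, and actions.*

Some rule of this kind is needed, since otherwise an indifferent agent could encode his type in his selection. The lower bounds use two consequences of it.

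- **(T1)** In a deterministic menu, the selected contract is determined by the menu and the outcome distribution of the action taken.
- **(T2)** Deleting actions that the agent's plan does not use leaves his choice unchanged.

**Learning Objectives.** In each round the principal posts a menu, possibly at random, and meets an independent draw from the population. Let $u(\mathcal M)$ be her expected utility. Write $u(x)=u(\{x\})$ and $\mathrm{OPT}=\sup_xu(x)$. Her *regret* is $T\cdot\mathrm{OPT}-\mathbb E\sum_{t\le T}u(\mathcal M_t)$. Lower bounds on this regret also hold against the best menu.

A policy *learns in $T$ rounds* if, for every population in the class considered, it outputs after $T$ rounds a contract with $u(x)\ge\mathrm{OPT}-\epsilon$ with probability at least $2/3$.

**Ball Menus.** Our algorithms use the following device of Han, Albert, and Xu (2024).

**Lemma 1.** *For a contract $x$ and $\varrho\in(0,1/2]$, let $\mathcal B(x,\varrho)$ be the Euclidean ball of radius $\varrho$ around $b=(1-2\varrho)x+\varrho\mathbf 1$. It is a menu whose contracts are within $2\varrho$ of $x$ in each coordinate, and the selection from it reveals the outcome distribution of the action taken.*

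*Proof.* We have $b\in[\varrho,1-\varrho]^m$ and $\|b-x\|_\infty\le\varrho$. An agent who takes $(p,c)$ selects $b+\varrho p/\|p\|_2$. This determines $p$, whose coordinates sum to one. ∎

## 3 When Are Menus of No Help?

This section proves our main result.

**Theorem 1.** *There is an absolute constant $c_0>0$ with the following property. Let $m\ge2$ and $r=(0,1,\dots,1)$, and consider populations in which every type has the null action and two other actions.*

*(a) For every $T\ge1$, every policy that posts menus has regret at least $c_0T^{m/(m+1)}/m$ on some such population.*

*(b) For $\epsilon\le c_0/m$, learning with menus requires at least $c_0\,\epsilon^{-2}\big(c_0/(m\epsilon)\big)^{m-1}$ rounds.*

*Both bounds hold even if the principal is told the outcome distribution of every action taken.*

The matching rate without menus is due to Ai, Simchi-Levi, and Zhong (2026). Appendix A includes a proof, since we need its key lemma again in Section 5.

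**Theorem 2.** *For fixed $m$ and arbitrary populations, single contracts achieve regret $O(T^{m/(m+1)}(\log T)^{1/(m+1)})$ and learn in $O(\epsilon^{-(m+1)}\log(1/\epsilon))$ rounds.*

### 3.1 The Hard Populations

We build populations with $n=k+1$ non-null actions for a general $k\ge1$. Theorem 1 uses $k=1$. In this section all constants depend only on $k$, and $C$ may change from line to line.

Fix an integer $N\ge1$, and put
$$\lambda=2000\pi dN,\qquad \gamma=\lambda^{-k},\qquad K=N^d .$$
For $\nu\in\{0,\dots,N-1\}^d$, define the candidate contract $x^\nu$ by $x^\nu_0=0$ and $x^\nu_\ell=0.9-\nu_\ell/(100N)$ for $\ell\ge1$.

**Outcome distributions.** Let $\zeta_1,\dots,\zeta_n$ be independent and uniform on $[0,1]^d$. For $\ell\ge1$, set
$$p_{1,\ell}=\frac{0.9+0.1\,\zeta_{1,\ell}}d,\qquad p_{j,\ell}=\frac{0.4+0.1\,\zeta_{j,\ell}}d\quad(j\ge2),$$
and put the remaining mass on outcome $0$. Write $\mathbf p=(p_1,\dots,p_n)$ and $R_j=\langle p_j,r\rangle$. The vector $y^\nu$ with entries $y_j^\nu=\langle p_j,r-x^\nu\rangle$ always lies in the box
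$$B_0=[0.09,0.11]\times[0.04,0.055]^k .$$
Let $\alpha=(k,-1,\dots,-1)\in\mathbb Z^n$, whose entries are nonzero and sum to zero. Define
$$\chi_\nu(\mathbf p)=\exp\big(-\mathrm i\lambda\langle\alpha,y^\nu\rangle\big).$$

**Lemma 2.** *Fix $j$ and all of $\mathbf p$ except $p_j$. Then the $K$ functions $\chi_\nu$ are orthonormal as functions of $p_j$.*

*Proof.* As a function of $\zeta_j$, the product $\chi_\nu\overline{\chi_{\nu'}}$ is a constant multiple of $\exp(-2\pi\mathrm i\,\alpha_j\langle\nu-\nu',\zeta_j\rangle)$. Its mean is zero unless $\nu=\nu'$, and $|\chi_\nu|=1$. ∎

**The base population $\mu_0$.** Let $s\in[0.05,0.5]$ satisfy $\Pr[s\ge t]=0.05/t$ on this interval, so that it has an atom of mass $0.1$ at $0.5$. Let $\beta_1=1$, and let $\beta_2,\dots,\beta_n$ be uniform on $[1/4,3/4]$. These variables are independent of one another and of $\mathbf p$. Action $j$ has welfare $w_j=s\beta_j$ and cost $R_j-w_j\in[0,1]$. On the box
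$$B=[0.08,0.12]\times[0.035,0.06]^k,$$
the vector $w$ has density $f(w)=(0.05/w_1^2)(2/w_1)^k\ge1$.

**Menus act as prices.** Fix a menu $\mathcal M$. Let $g(p)=\max_{x\in\mathcal M}\langle p,x\rangle$ and $g_0=g(e_0)\ge0$. Define
$$y_j=R_j-g(p_j)+g_0,$$
and put $w_0=y_0=0$ for the null action. Action $j$ gives the agent $w_j-y_j+g_0$ and the principal $y_j-g_0$. The agent therefore behaves like a unit-demand buyer with values $w$ who faces prices $y$. The prices depend on $\mathcal M$ and $\mathbf p$, but not on $w$. For $\mathcal M=\{x^\nu\}$ we have $y=y^\nu$ and $g_0=0$.

Let $D_j(y)$ be the probability under $\mu_0$ that the agent takes action $j$ at prices $y$. The only tie with positive probability occurs at $s=y_1=0.5$, and Assumption 1 resolves it in favor of action $1$.

**Lemma 3.** *For every $y\in\mathbb R^n$ we have $\sum_jy_jD_j(y)\le0.05$, with equality for $y\in B_0$.*

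*Proof.* Condition on $\beta$ and put $\beta_0=0$. The function $S(s)=\max_{0\le j\le n}(s\beta_j-y_j)$ is convex. Let $b(s)\in[0,1]$ be the value of $\beta_j$ for the chosen action. Then $b=S'$ almost everywhere, and the price paid is $sb(s)-S(s)$. Since $(sS'-S)/s^2=(S/s)'$, the expected price is
$$0.05\Big[\frac{S(s)}s\Big]_{0.05}^{0.5}+0.1\big(0.5\,b(0.5)-S(0.5)\big)=0.05\,b(0.5)-S(0.05)\le0.05 .$$
Now let $y\in B_0$. Then $S(0.05)=0$, because $y_1>0.05$ and $y_j>0.0375$ for $j\ge2$. Also $b(0.5)=1$, because $0.5-y_1\ge0.39>0.375-y_j$. ∎

**The planted populations $\mu_\nu$.** Fix a smooth function $\eta:\mathbb R^n\to[0,1]$ that equals $1$ on a neighborhood of $B_0$ and has compact support in the interior of $B$. Define
$$\varphi(y)=\kappa\lambda^{-n}\eta(y)\,e^{\mathrm i\lambda\langle\alpha,y\rangle},\qquad F=\partial_1\cdots\partial_n(\partial_1+\dots+\partial_n)\varphi .$$
Because $\sum_j\alpha_j=0$, the operator $\partial_1+\dots+\partial_n$ acts only on $\eta$. Each of the other $n$ derivatives contributes a factor of at most $C\lambda$. We can therefore fix a constant $\kappa>0$ for which $|F|\le1/2$. Note also that $\int F=0$ and $\|\nabla\varphi\|\le C\gamma$.

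The population $\mu_\nu$ is defined by its likelihood ratio with respect to $\mu_0$:
$$L_\nu(\mathbf p,w)=1-\operatorname{Im}\Big(\chi_\nu(\mathbf p)\frac{F(w)}{f(w)}\Big)\in[\tfrac12,\tfrac32],$$
where $F/f$ is taken to be zero outside $B$. Since $\int F=0$, this is a probability distribution, and $\mathbf p$ has the same law as under $\mu_0$.

**Lemma 4.** *Let $h_j=\partial_j\varphi$ for $j\ge1$, and let $h_0=-\sum_{j\ge1}h_j$. Under $\mu_\nu$, conditional on $\mathbf p$, the agent facing prices $y$ takes action $j$ with probability*
$$D_j(y)+\operatorname{Im}\big(\chi_\nu(\mathbf p)h_j(y)\big).$$
*Moreover, $|h_j(y)|^2\le C\gamma^2D_j(y)$ for all $y$ and $0\le j\le n$.*

*Proof.* Let $\Psi(y)=\int\max_{0\le j\le n}(w_j-y_j)\,F(w)\,dw$. For $j\ge1$, the integral of $F$ over the set where action $j$ is chosen is $-\partial_j\Psi(y)$. Summing over $j\ge1$ gives
$$-\sum_j\partial_j\Psi(y)=\int F-\int_{w\le y}F=-\sum_j\partial_j\varphi(y).$$
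So $\Psi-\varphi$ is constant along lines in direction $\mathbf 1$. Both functions vanish at $y+t\mathbf 1$ for large $t$, and hence $\Psi=\varphi$. This proves the formula for $j\ge1$. The case $j=0$ follows because probabilities sum to one.

For the inequality, note that $|h_j|\le C\gamma$ and that $h_j$ vanishes outside the support of $\eta$. If $y$ is in that support, a ball of fixed radius around $y$ lies in $B$, where $f\ge1$. Action $j$ is strictly best whenever $w-y$ lies in a fixed open cone. So $D_j(y)$ is at least a positive constant there. ∎

For a menu $\mathcal M$ with price vector $y=y(\mathcal M,\mathbf p)$, define its *gain*
$$G_\nu(\mathcal M)=\operatorname{Im}\,\mathbb E_{\mathbf p}\Big[\chi_\nu(\mathbf p)\sum_{j\ge1}y_jh_j(y)\Big].$$
We write $u_\nu$ and $\mathrm{OPT}_\nu$ for utilities under $\mu_\nu$.

**Lemma 5.** *There is a constant $c_1>0$ such that, for every menu $\mathcal M$ and every $\nu$,*
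$$u_\nu(\mathcal M)\le0.05+G_\nu(\mathcal M),\qquad \sum_{\nu'} G_{\nu'}(\mathcal M)^2\le C\gamma^2,\qquad \mathrm{OPT}_\nu\ge0.05+c_1\gamma .$$

*Proof.* The first claim follows from Lemmas 3 and 4 and $g_0\ge0$.

For the second, the function $\sum_jy_jh_j(y)$ is bounded by $C\gamma$ and does not depend on $\nu$. Apply Lemma 2 and Bessel's inequality.

For the third, post $x^\nu$. Then $y=y^\nu\in B_0$ and $g_0=0$, so Lemma 3 holds with equality. Since $\eta=1$ near $y^\nu$, we have $\chi_\nu h_j(y^\nu)=\mathrm i\kappa\gamma\alpha_j$. The gain is therefore
$$\kappa\gamma\,\mathbb E\sum_{j\ge2}(y^\nu_1-y^\nu_j)\ge0.035\,k\kappa\gamma.\qquad∎$$

### 3.2 Menus of Contracts

We first reduce the lower bounds to a statement about one round. Suppose that the principal's feedback can be simulated from the posted menu, an observation $O$, and independent randomness. Let $Q$ and $Q^\nu$ be the laws of $O$ under $\mu_0$ and $\mu_\nu$. Since $L_\nu\ge1/2$, we have $Q^\nu\ge Q/2$, and so
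$$\mathrm{KL}(Q\,\|\,Q^\nu)\le\int\frac{(Q^\nu-Q)^2}{Q^\nu}\le2\int\frac{(Q^\nu-Q)^2}{Q}.\tag{1}$$

**Lemma 6.** *Suppose that $\sum_\nu\mathrm{KL}(Q\|Q^\nu)\le I$ for every menu the principal may post. Let $P$ and $P^\nu$ be the laws of a $T$-round transcript under $\mu_0$ and $\mu_\nu$. Then*
$$\frac1K\sum_\nu\mathrm{TV}(P,P^\nu)\le\sqrt{\frac{TI}{2K}} .$$
*There is also a constant $C_1$ such that, if $\epsilon\le c_1\gamma/2$ and $K\ge C_1$, then learning on all the populations $\mu_\nu$ requires $T\ge K/(2I)$.*

*Proof.* The chain rule gives $\sum_\nu\mathrm{KL}(P\|P^\nu)\le TI$, because all the expectations over menus are taken under $P$. The inequalities of Pinsker and Jensen give the first claim.

If a contract $x$ is $\epsilon$-optimal for $\mu_\nu$, then $G_\nu(\{x\})\ge c_1\gamma/2$ by Lemma 5. By the same lemma, each $x$ satisfies this for at most a constant number $C'$ of indices $\nu$. The success probability, averaged over $\nu$, is thus at most $C'/K+\sqrt{TI/(2K)}$. Take $C_1=6C'$. ∎

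For a given $\epsilon$, we apply Lemma 6 with the largest $N$ that satisfies $c_1\gamma\ge2\epsilon$. If $c_0$ is a small enough constant and $\epsilon\le(c_0/m)^k$, this choice gives
$$N\ge C_1,\qquad N\ge\frac{c_0}{m\,\epsilon^{1/k}},\qquad\gamma\le C\epsilon.\tag{2}$$

*Proof of Theorem 1.* Let $k=1$. Let $O=(j,p_j)$ be the index and outcome distribution of the action taken. By (T1), the feedback can be simulated from $O$.

For $j\in\{1,2\}$, let $\mathbb E_j$ denote expectation over the outcome distribution of the other non-null action, with $p_j$ fixed. Let $\mathbb E_0$ denote expectation over both. By Lemma 4, the densities of $O$ with respect to the law of $p_j$ satisfy
$$Q_j=\mathbb E_j[D_j(y)],\qquad Q_j^\nu-Q_j=\operatorname{Im}\,\mathbb E_j[\chi_\nu h_j(y)].$$
Lemma 2, Bessel's inequality, and Lemma 4 now give
$$\sum_\nu(Q^\nu_j-Q_j)^2\le\mathbb E_j|h_j(y)|^2\le C\gamma^2Q_j .$$
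Divide by $Q_j$, integrate over $p_j$, and sum over the three actions. By (1), Lemma 6 applies with $I=C\gamma^2$. Part (b) follows from (2) and $K=N^{m-1}$.

For part (a), Lemma 5 gives $|G_\nu|\le C\gamma$. It also gives $\frac1K\sum_\nu G_\nu(\mathcal M)\le C\gamma/\sqrt K$ for every menu. Hence, in each round $t$,
$$\frac1K\sum_\nu\mathbb E_{P^\nu}G_\nu(\mathcal M_t)\le\frac{C\gamma}{\sqrt K}+C\gamma\sqrt{\frac{T\gamma^2}K}.$$
Choose $N=\lceil AT^{1/(d+2)}\rceil$ for a large absolute constant $A$. Then $K\ge A$ and $T\gamma^2/K\le T/N^{d+2}\le1/A$, so the right side is at most $c_1\gamma/2$. By Lemma 5, the regret averaged over $\nu$ is at least
$$\frac{c_1\gamma T}2=\frac{c_1T}{4000\pi dN}\ge\frac{c_0}m\,T^{m/(m+1)}.\qquad∎$$

The proof never uses the convexity of $g$. It therefore holds even for a principal who can verify the outcome distribution of the chosen action and pay any bounded nonnegative measurable function of it. The obstacle is the action that the agent does not take.

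### 3.3 Menus of Lotteries

A lottery over two contracts can expose two actions at once, which breaks the argument above. However, the secret can be split among more actions.

**Theorem 3.** *For each $k\ge1$ there is a constant $c_k>0$ with the following property. Let $m\ge2$, $r=(0,1,\dots,1)$, and $\epsilon\le(c_k/m)^k$. On populations whose types have $k+2$ actions, learning with menus of $k$-lotteries requires at least $c_k\big(c_k/(m\epsilon^{1/k})\big)^{m-1}$ rounds.*

*Proof.* A plan uses at most $k$ of the $n=k+1$ non-null actions. Let $J\ge1$ be the smallest index that the agent's plan does not use. Let $\theta_{-j}$ list the pairs $(p_l,w_l)$ for all $l\ne j$. By (T2), the feedback can be simulated from $O=(J,\theta_{-J})$.

With respect to the law of $\theta_{-j}$ under $\mu_0$, the densities of $O$ satisfy
$$Q_j=\Pr_{\mu_0}[J=j\mid\theta_{-j}],\qquad Q_j^\nu-Q_j=-\operatorname{Im}\,\mathbb E_{\mu_0}\Big[\chi_\nu\frac Ff\,\mathbf 1\{J=j\}\,\Big|\,\theta_{-j}\Big].$$
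Under $\mu_0$, conditioning on $\theta_{-j}$ does not change the law of $p_j$. So the functions $\chi_\nu$ remain orthonormal, by Lemma 2. Since $|F/f|\le1/2$, Bessel's inequality gives $\sum_\nu(Q^\nu_j-Q_j)^2\le Q_j/4$. By (1), Lemma 6 applies with $I=n/2$, and (2) completes the proof. ∎

### 3.4 Stackelberg Games

The same populations are hard in Bayesian Stackelberg games, where a menu is a compact set of mixed strategies of the leader.

**Corollary 1.** *Consider Stackelberg games with $m\ge2$ leader actions, three follower actions, and payoffs in $[-1,1]$ that may depend on the follower's type for both players. Types are independent across rounds, and Assumption 1 holds. The leader sees the selected strategy, the follower's action, and her own payoff. Then every policy that posts menus has worst-case regret $\Omega(T^{m/(m+1)}/m)$ against the best single strategy.*

*Proof.* Identify a mixed strategy $(\sigma_0,\dots,\sigma_d)$ with the payment vector $x=(0,d\sigma_1,\dots,d\sigma_d)$, and use $U$ and $V$ as payoffs. These lie in $[-1,1]$, since $d\,p_{j,\ell}\le1$ for $\ell\ge1$. Every $x^\nu$ is feasible, and the feedback can be simulated from $(j,p_j)$. The proof of Theorem 1(a) does not use the upper bound on payments, so it applies unchanged. ∎

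## 4 When Do Menus Remove the Exponential Dependence?

This section shows that Theorem 1 needs its third action.

**Assumption 2.** *Every type consists of the null action and one other action.*

**Theorem 4.** *Under Assumption 2, menus learn in $O(m\epsilon^{-4}\log(1/\epsilon))$ rounds, for $\epsilon\le1/2$.*

Call an action a *$\sigma$-best response* to $x$ if its utility to the agent is within $\sigma$ of his best. We use a standard robustness argument (Dütting, Roughgarden, and Talgam-Cohen 2021).

**Lemma 7.** *Let $\delta\in(0,1)$ and $\|x'-(1-\delta)x-\delta r\|_\infty\le\delta^2$. If $a$ and $a'$ are $5\delta^2$-best responses of one type to $x$ and $x'$, respectively, then $U(x',a')\ge U(x,a)-14\delta$.*

*Proof.* For every action $b$, the utility $V(x',b)$ is within $\delta^2$ of $V(x,b)+\delta U(x,b)$. Therefore
$$V(x,a')+\delta U(x,a')\ge V(x,a)+\delta U(x,a)-7\delta^2.$$
Since $V(x,a')\le V(x,a)+5\delta^2$, we get $U(x,a')\ge U(x,a)-12\delta$. Finally, $\|x'-x\|_\infty\le2\delta$. ∎

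*Proof of Theorem 4.* Let $\delta=1/\lceil30/\epsilon\rceil$ and $\Gamma=\{0,\delta^2,2\delta^2,\dots,1\}$. In each round, draw $\tau\in\Gamma$ uniformly and post $\mathcal B((0,\tau,\dots,\tau),\delta^2)$. By Lemma 1, the principal learns the outcome distribution of the action taken. That action is a $4\delta^2$-best response to $(0,\tau,\dots,\tau)$.

Fix $x\in\Gamma^m$ and a type whose second action is $(p,c)$. Call $p$ *eligible* if $p_0<1$ and $\langle p,x\rangle\ge x_0$. In that case, let $\tau_x(p)$ be the number $(\langle p,x\rangle-x_0)/(1-p_0)\in[0,1]$, rounded down to $\Gamma$.

Define a *simulated response* to $x$ as follows. If $p$ is eligible, it is the action that the type takes under the menu with $\tau=\tau_x(p)$. Otherwise it is the null action, which is then an exact best response. For eligible $p$, the advantage of $(p,c)$ over the null action differs by at most $\delta^2$ between $x$ and $(0,\tau_x(p),\dots,\tau_x(p))$. So the simulated response is always a $5\delta^2$-best response to $x$. Let $\tilde u(x)$ be the principal's expected utility under simulated responses.

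If $p$ is the distribution observed in a round, then
$$r_0-x_0+|\Gamma|\cdot\mathbf 1\{p\text{ is eligible and }\tau=\tau_x(p)\}\,\big(\langle p,r-x\rangle-r_0+x_0\big)$$
is an unbiased estimate of $\tilde u(x)$. Its magnitude and variance are $O(\delta^{-2})$. By Bernstein's inequality and a union bound, $O(m\delta^{-4}\log(1/\delta))$ rounds estimate $\tilde u$ within $\delta$ on all of $\Gamma^m$, with probability at least $2/3$.

Let $\hat x$ maximize the estimate, and output $(1-\delta)\hat x+\delta r$. Lemma 7 gives $\max_{\Gamma^m}\tilde u\ge\mathrm{OPT}-14\delta$, so $\tilde u(\hat x)\ge\mathrm{OPT}-16\delta$. A second application shows that the output has utility at least $\mathrm{OPT}-30\delta\ge\mathrm{OPT}-\epsilon$. ∎

## 5 What Do Menus Save Against a Single Agent?

We now turn to the setting of Han, Albert, and Xu (2024), in which the same myopic agent appears in every round. We place no bound on his number of actions.

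**Theorem 5.** *Suppose that the population consists of one type with an arbitrary compact action set.*

*(a) For fixed $m$, menus learn in $O(\epsilon^{-(m-1)}\log(1/\epsilon))$ rounds, and they succeed with probability one.*

*(b) For $m\ge2$, $r=(0,1,\dots,1)$, $k\ge1$, and $\epsilon\le1/1800$, learning requires at least $(900\epsilon)^{-(m-1)}/(6k)$ rounds, even with menus of $k$-lotteries.*

*Proof.* Part (a) is proved in Appendix A. For part (b), let $\omega(t)=t$ on $[0,1/2]$ and $\omega(t)=(1+\ln2t)/2$ on $[1/2,1]$. This function is concave and differentiable, and $t\omega'(t)\le1/2$.

The *base agent* has one action for each $t\in[0,1]^d$. It yields outcome $\ell\ge1$ with probability $t_\ell/d$ and costs $\frac1d\sum_\ell(t_\ell-\omega(t_\ell))$. For a contract $x$, put $y_\ell=1-x_\ell+x_0$. Then
$$V=x_0+\frac1d\sum_\ell\big(\omega(t_\ell)-y_\ell t_\ell\big),\qquad U=\frac1d\sum_\ell y_\ell t_\ell-x_0 .$$
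At a best response, $t_\ell>0$ implies $y_\ell\le\omega'(t_\ell)$. So no contract earns more than $1/2$ from the base agent.

Let $\delta=3\epsilon$. For $\tau\in[0.6,0.9]^d$, let $x^\tau$ be the contract with $x_0=0$ and $y_\ell=1/(2\tau_\ell)$. Under it, action $t$ is worse for the agent than action $\tau$ by
$$\Lambda_\tau(t)=\frac1d\sum_\ell\Big(\omega(\tau_\ell)-\omega(t_\ell)+\omega'(\tau_\ell)(t_\ell-\tau_\ell)\Big).$$
Each summand is at least $(t_\ell-\tau_\ell)^2/4$ when $t_\ell\ge1/2$. By convexity it is at least $1/400$ when $t_\ell<1/2$. Hence $\Lambda_\tau(t)\ge\|t-\tau\|_2^2/(400d)$.

Let *agent $\tau$* be the base agent without the actions in the hole
$$H_\tau=\big\{t:\Lambda_\tau(t)<\tfrac12(\delta-\ln(1+\delta))\big\}.$$
The threshold is at most $\delta^2/4$, so $H_\tau$ lies in the open ball of radius $10\delta\sqrt d$ around $\tau$. In particular, the null action $t=0$ remains. The action $(1+\delta)\tau$ attains the threshold exactly, so it is a best response of agent $\tau$ to $x^\tau$. It gives the principal $(1+\delta)/2>1/2+\epsilon$.

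Take a maximal set of points $\tau\in[0.6,0.9]^d$ at pairwise distance at least $20\delta\sqrt d$. Their holes are disjoint. Balls of radius $20\delta\sqrt d$ around them cover the cube, and each has volume at most $(20\delta\sqrt{2\pi e})^d$. Their number is therefore $K\ge(900\epsilon)^{-d}\ge2$.

Run a $T$-round policy against the base agent. His plans, together with his response to the output contract, use at most $kT+1$ actions. If none of them lies in $H_\tau$, then by (T2) agent $\tau$ produces the same run, and the output earns at most $1/2$ from him. The success probability averaged over $\tau$ is thus at most $(kT+1)/K$. This forces $kT\ge2K/3-1\ge K/6$. ∎

Committing to the contract found in part (a) gives regret $\tilde O(T^{(m-1)/m})$ for fixed $m$. Without menus, the exponent $m/(m+1)$ is unavoidable even for one type (Ai, Simchi-Levi, and Zhong 2026). So menus strictly improve the rate against one agent, while they do not improve it against a population. Table 1 collects the bounds.

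| Agents | Rounds with menus | Source |
|---|---|---|
| Population, null action and one other | $\tilde O(m/\epsilon^4)$ | Theorem 4 |
| Population, three or more actions | $\tilde\Theta(\epsilon^{-(m+1)})$, attained without menus | Theorems 1 and 2 |
| One agent, unrestricted actions | $\tilde\Theta(\epsilon^{-(m-1)})$ | Theorem 5 |

*Table 1: Worst-case number of rounds needed to learn an $\epsilon$-optimal contract with menus of deterministic contracts. The last two rows are for fixed $m$.*

## 6 Conclusion

A menu can reveal exactly what an agent does, but the best contract also depends on what he would have done instead. Once the agents in a population have two productive actions, this missing information restores the full curse of dimensionality. For fixed $m$, menus of deterministic contracts then improve the minimax rate by at most a logarithmic factor.

Several questions remain. We do not know whether the exponent $(m-1)/k$ in Theorem 3 is tight for $k\ge2$. For a single agent we have determined the number of rounds, but not the optimal regret exponent. Our hard populations have a continuum of types, and it would be useful to know the exact dependence on the number of types. Finally, Corollary 1 lets the leader's payoffs depend on the type, and we have not treated the case in which they are known.

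## A Omitted Proofs of Sections 3 and 5

In this appendix, constants depend on $m$ and norms are Euclidean.

For $\xi\in\mathbb R^d$, let $\psi(\xi)=\max(0,-\xi_1,\dots,-\xi_d)$ and $x(\xi)=(0,\xi)+\psi(\xi)\mathbf 1$. The set $\Xi=\{\xi:x(\xi)\in[0,1]^m\}$ is a convex body, and it contains $\rho=(r_\ell-r_0)_{\ell\ge1}$. Every contract is some $x(\xi)$ plus a nonnegative constant, which does not affect responses. Hence $\mathrm{OPT}=\sup_{\xi\in\Xi}u(x(\xi))$.

Let $q(\xi)$ be the vector of probabilities of outcomes $1,\dots,d$ under $x(\xi)$. Then $u(x(\xi))=W(\xi,q(\xi))$, where
$$W(\xi,q)=r_0+\langle q,\rho-\xi\rangle-\psi(\xi).$$
Adding the two best-response inequalities of each type and averaging gives $\langle q(\xi)-q(\xi'),\xi-\xi'\rangle\ge0$.

Fix $\delta\in(0,1)$ and $\xi^*\in\Xi$ with $u(x(\xi^*))\ge\mathrm{OPT}-\delta$, and put $q^*=q(\xi^*)$. Following Minty's (1962) parametrization of monotone maps, the algorithms guess $\xi^*+q^*$. Let $Z$ be a $\delta$-net of $[-1,2]^d$ of size $O(\delta^{-d})$, and let $z^*\in Z$ be within $\delta$ of $\xi^*+q^*$. Put $\xi^\circ=(1-\delta)\xi^*+\delta\rho\in\Xi$.

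**Lemma 8.** *Let $\xi\in\Xi$, and let $q\ge0$ satisfy $\sum_\ell q_\ell\le1$ and $\langle q-q^*,\xi-\xi^*\rangle\ge-\delta^2$. With $v=\xi-\xi^\circ$,*
$$\delta\big(\mathrm{OPT}-W(\xi,q)\big)\le\langle q+\xi-z^*,v\rangle-\tfrac34\|v\|^2+C\delta^2 .$$

*Proof.* Put $b=\rho-\xi^*$, so that $\xi-\xi^*=v+\delta b$. The vector $q+\xi-z^*$ is within $C\delta$ of $(q-q^*)+v$. Therefore
$$\langle q+\xi-z^*,v\rangle\ge-\delta^2+\delta\langle q^*-q,b\rangle+\|v\|^2-C\delta\|v\| .$$
On the other hand,
$$W(\xi^*,q^*)-W(\xi,q)=\langle q^*-q,b\rangle+\langle q,\xi-\xi^*\rangle+\psi(\xi)-\psi(\xi^*)\le\langle q^*-q,b\rangle+2\|v\|+C\delta .$$
Combine the two bounds, and use $C\delta\|v\|\le\|v\|^2/4+C^2\delta^2$. ∎

*Proof of Theorem 2.* Keep one learner for each $z\in Z$. On its $t$-th use, the learner posts $x(\xi_t)$, where $\xi_1\in\Xi$ is arbitrary. Let $\hat q_t\in\mathbb R^d$ be the indicator vector of the outcome, which is zero for outcome $0$. The learner sets $\xi_{t+1}$ to the projection onto $\Xi$ of $\xi_t-(\hat q_t+\xi_t-z)/t$. This is the gradient method of Hazan, Agarwal, and Kale (2007). For the analysis, give each learner its own independent stream of agents.

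Consider learner $z^*$, and put $v_t=\xi_t-\xi^\circ$. Projection does not increase distances, so
$$\langle\hat q_t+\xi_t-z^*,v_t\rangle-\tfrac12\|v_t\|^2\le\tfrac12\big((t-1)\|v_t\|^2-t\|v_{t+1}\|^2\big)+C/t .$$
Over any initial segment of at most $T$ uses, the right side sums to at most $C\log T$.

The variable $X_t=\langle q(\xi_t)-\hat q_t,v_t\rangle$ has conditional mean zero and range at most $2\|v_t\|$. By Hoeffding's lemma, $\exp\sum_t(X_t/2-\|v_t\|^2/8)$ is a supermartingale. So with probability at least $1-1/T$, every partial sum satisfies $\sum_tX_t\le\frac14\sum_t\|v_t\|^2+2\ln T$.

Add these bounds to Lemma 8, and apply Azuma's inequality to the realized utilities. With probability at least $1-2/T$, for every $n\le T$, the first $n$ uses of learner $z^*$ earn at least
$$n(\mathrm{OPT}-C\delta)-A(n),\qquad\text{where }A(n)=C\big(\sqrt{n\log T}+\delta^{-1}\log T\big).$$

In each round, the principal uses a learner that maximizes $(\text{total earnings}+A(n))/n$, where $n$ is its number of uses so far. Unused learners have priority. On the event above, this index is always at least $\mathrm{OPT}-C\delta$ for $z^*$, and hence for the chosen learner. Apply this at the last use of each learner. A learner used $n_z$ times then earns at least $n_z(\mathrm{OPT}-C\delta)-A(n_z)-2$. Summing over learners, the regret is
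$$O\big(\delta T+\sqrt{|Z|\,T\log T}+|Z|\,\delta^{-1}\log T\big).$$
The choice $\delta=(\log T/T)^{1/(d+2)}$ gives the regret bound. To learn, output a uniformly random posted contract and apply Markov's inequality. ∎

*Proof of Theorem 5(a).* For each $z\in Z$, run $\lceil5d\ln(1/\delta)\rceil+1$ steps of the following procedure, starting from $P_1=\Xi$.

1. Let $\xi_t$ be the centroid of $P_t$, and post $\mathcal B(x(\xi_t),\delta^2/4)$.
2. From the selected contract $x_t$, recover the outcome distribution $p_t$ by Lemma 1. Let $q_t$ be its last $d$ coordinates, and put $g_t=q_t+\xi_t-z$.
3. If $g_t=0$, stop. Otherwise set $P_{t+1}=\{\xi\in P_t:\langle g_t,\xi-\xi_t\rangle\le0\}$.

Output the selected contract with the largest value of $\langle p_t,r-x_t\rangle$ over all runs.

The action taken is a best response to $x_t$, and $\|x_t-x(\xi_t)\|_\infty\le\delta^2/2$. Hence
$$\langle q_t-q^*,\xi_t-\xi^*\rangle\ge-\delta^2\qquad\text{and}\qquad u(x_t)\ge\langle p_t,r-x_t\rangle\ge W(\xi_t,q_t)-\delta^2 .$$

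Consider the run with $z=z^*$. By Grünbaum's (1960) theorem, a halfspace whose boundary passes through the centroid of a convex body contains at most a $1-1/e$ fraction of its volume. The set $(1-\delta^2)\xi^\circ+\delta^2\Xi$ has volume $\delta^{2d}\operatorname{vol}(\Xi)$. So at some step, either $g_t=0$ or a point of this set is cut off. In both cases $\langle g_t,\xi_t-\xi^\circ\rangle\le C\delta^2$.

Lemma 8 then gives $W(\xi_t,q_t)\ge\mathrm{OPT}-C\delta$, so the output is $O(\delta)$-optimal. Taking $\delta$ to be a small constant times $\epsilon$ uses $O(\epsilon^{-d}\log(1/\epsilon))$ rounds. ∎
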